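\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage,hyperref}

\newcommand{\E}{\mathrm{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemmaA}{Lemma A}

\begin{document}

\title{Constant-coverage intervals that are narrower on average\\ for every population of groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
``Frequentist assisted by Bayes'' (FAB) intervals use a hierarchical normal model to share information across groups while covering each group mean with probability exactly $1-\alpha$. Their coverage survives misspecification of the hierarchical model. Yu and Hoff conjectured that their advantage in average width survives as well, provided only that the group means have a finite variance.

We settle this conjecture. When the sampling variance is known or common to all groups, it holds if and only if $\alpha\le\alpha^*$, for an explicit constant $\alpha^*$ between $0.80$ and $0.84$. When each group has its own unknown variance, it fails for the existing FAB $t$-interval, which can be wider on average than Student's interval by an arbitrarily large factor. That interval is also not Bayes-optimal among constant-coverage procedures. We construct a $t$-interval that is Bayes-optimal among all such procedures under the conjugate normal prior, simultaneously for all distributions of the variance. We then prove that it has the conjectured robustness. For every sample size $n\ge2$ and every confidence level of at least $80\%$, it is narrower on average than Student's interval under every joint distribution of means and variances that satisfies one second-moment inequality. An empirical version has exact coverage for each group, and inherits both properties as the number of groups grows.
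\end{abstract}

\section{Introduction}

Suppose that a normal sample of size $n$ is drawn from each of $p$ groups, and that a confidence interval is wanted for each group mean $\theta_j$. After reduction by sufficiency, the data from one group are independent variables
\begin{equation}\label{eq:model}
Y\sim N(\theta,\sigma^2),\qquad S^2\sim\sigma^2\chi^2_q .
\end{equation}
Here $Y$ is the sample mean, $\sigma$ is its standard deviation, $q=n-1$, and $S^2$ is the residual sum of squares divided by $n$. Student's interval is $Y\pm x_0S$, where $x_0=t_{q,1-\alpha/2}/\sqrt q$. It has \emph{constant coverage}, meaning that it contains $\theta$ with probability exactly $1-\alpha$ at every parameter value. It makes no use of the other groups.

Information is usually shared through the working model $\theta_1,\ldots,\theta_p\sim$ i.i.d.\ $N(\mu,\tau^2)$. For point estimation it matters little whether this model is believed. The average squared error of a linear shrinkage estimator depends only on the first two moments of the group means. If those moments are matched, shrinkage improves on the sample means whatever the shape of the population.

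\citet{yu_hoff}, building on \citet{pratt63}, showed how the same working model can be used to shorten intervals without giving up constant coverage. Their ``frequentist assisted by Bayes'' (FAB) procedure inverts tests that are powerful against the alternatives suggested by the other groups. The method has since been applied to regression coefficients \citep{hoff_yu} and to small areas \citep{burris_hoff}. Its coverage does not depend on the working model, but the argument for its efficiency does. The width of a FAB interval is an unbounded function of $|Y-\mu|$, and its average is not determined by two moments. A few outlying groups might therefore cost more than the remaining groups save. In their Section 5, Yu and Hoff conjecture that this does not happen: the normal-theory FAB procedure should have smaller average width than the standard procedure for every population of means with a finite second moment. In their Section 3.2 they also ask whether their procedure for unequal variances shares the asymptotic optimality of their procedure for equal variances.

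This article answers these questions and constructs an interval that has both properties. The results are as follows.
\begin{enumerate}
\item For a known or common variance, the conjecture holds exactly when $\alpha\le\alpha^*$, where $0.80<\alpha^*<0.84$ (Theorem \ref{thm:z} and Proposition \ref{prop:hom}). In particular it holds at every confidence level of at least $20\%$.
\item For group-specific unknown variances, the FAB $t$-interval of Yu and Hoff is not optimal among constant-coverage procedures, even under its own prior. If the means have the correct first two moments but are not sub-Gaussian, its average width can exceed that of Student's interval by any factor (Theorem \ref{thm:neg}).
\item There is an explicit $t$-interval $C^*_{\mu,\kappa}$ that minimizes average width among all constant-coverage procedures when $\theta\mid\sigma\sim N(\mu,\kappa\sigma^2)$, whatever the distribution of $\sigma$ (Theorem \ref{thm:opt}). Our main result, Theorem \ref{thm:t}, is that for $\alpha\le1/5$, every $n\ge2$ and every joint distribution of $(\theta,\sigma)$,
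\begin{equation}\label{eq:main}
\E\Big[\frac{(\theta-\mu)^2}{\sigma}\Big]\le\kappa\,\E[\sigma]<\infty
\quad\Longrightarrow\quad
\E\,|C^*_{\mu,\kappa}(Y,S)|<\E[2x_0S].
\end{equation}
The parameters $\mu$ and $\kappa$ can be estimated from the other groups (Theorem \ref{thm:het}).
\end{enumerate}

Earlier work has dealt with prior misspecification mainly by changing the prior. \citet{farchione_kabaila} and \citet{cortinovis_caron} obtain regions of bounded width that revert to the standard interval when the data conflict with the prior. These results limit the loss at an outlying mean, but do not say when the average loss is outweighed by the average gain. \citet{woody} report simulations in which a selective version of FAB performs well under a misspecified prior. \citet{armstrong} take a worst case over a moment class, as we do. Their guarantee concerns coverage on average over groups, whereas here coverage is exact for each group and the worst case concerns width.

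For unknown variance, \citet{yu_hoff} and \citet{mccormack_hoff} optimize over scale-invariant tests of each null value. \citet{gerard} observes that the class of Yu and Hoff is not exhaustive, and proposes conservative intervals that improve on Student's in part of the parameter space. Intervals tailored to a single value of the mean are studied by \citet{brown_casella_hwang} and, numerically, by \citet{farchione_kabaila}. We obtain $C^*$ from the classical theory of similar tests, which \citet{hoff23} used in the same way for prediction regions. We have not found this interval, or a guarantee of the form (\ref{eq:main}), in the literature.

Section 2 treats the $z$-interval and states the moment inequality on which our positive results rest. Section 3 treats $t$-intervals. Section 4 gives the empirical versions for multigroup data, and Section 5 is a discussion. Proofs are collected in an appendix.

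\section{FAB $z$-intervals under a misspecified prior}

In this section $\sigma$ is known, and we take it to be one. Write $z=z_{1-\alpha/2}$, let $N$ denote a standard normal variable, and define $c(a)$ by
\[
\Pr\{|N-a|<c(a)\}=1-\alpha .
\]
The function $c$ is even and $c(0)=z$. Implicit differentiation gives
\begin{equation}\label{eq:cprime}
c'(a)=\tanh\{a\,c(a)\}.
\end{equation}
For the prior $N(\mu,\tau^2)$ with $\tau>0$, the interval of \citet{pratt63} is
\begin{equation}\label{eq:pratt}
C_{\mu,\tau}(y)=\{t:\ |y-t-a_t|<c(a_t)\},\qquad a_t=(t-\mu)/\tau^2 .
\end{equation}
Indeed, the likelihood ratio of $N(\mu,1+\tau^2)$ to $N(t,1)$ is an increasing function of $|y-t-a_t|$. This is the FAB $z$-interval of Yu and Hoff, indexed by the center of the acceptance region rather than by the division of $\alpha$ between its tails.

Put $v=1+\tau^2$. Since $|c'|<1$, the set (\ref{eq:pratt}) is the interval $(\mu-\tau^2a_1,\ \mu+\tau^2a_2)$, where $a_1$ and $a_2$ are the unique solutions of
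\begin{equation}\label{eq:zends}
va_1=-(y-\mu)+c(a_1),\qquad va_2=(y-\mu)+c(a_2).
\end{equation}
Its width is therefore
\begin{equation}\label{eq:zwidth}
|C_{\mu,\tau}(y)|=\frac{\tau^2}{1+\tau^2}\{c(a_1)+c(a_2)\}.
\end{equation}
The first factor is the gain from shrinkage, and the excess of $c$ over $z$ is the price of constant coverage. For large $\tau$, both the relative gain and the mean square of $a_i$ are about $1/\tau^2$. This suggests that the relevant condition is
\begin{equation}\label{eq:crit}
c(a)\le z(1+a^2)\quad\text{for all } a\in\mathbb R .
\end{equation}

\begin{lemma}\label{lem:crit}
There is a constant $\alpha^*\in(0.80,0.84)$ such that (\ref{eq:crit}) holds if and only if $\alpha\le\alpha^*$. If $z\ge2/5$, then $c(a)\le z(1+\tfrac45a^2)$ for all $a$.
\end{lemma}

Although it was suggested by the limit of large $\tau$, condition (\ref{eq:crit}) gives dominance for every $\tau$.

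\begin{theorem}\label{thm:z}
\begin{enumerate}
\item[(i)] Let $\alpha\le\alpha^*$ and $\tau>0$. Then $\E|C_{\mu,\tau}(Y)|<2z$ for every random variable $Y$ with $\E(Y-\mu)^2\le1+\tau^2$. In particular, this holds if $Y\mid\theta\sim N(\theta,1)$ and $\theta$ has any distribution with $\E(\theta-\mu)^2\le\tau^2$.
\item[(ii)] Let $\alpha>\alpha^*$. For all large $\tau$ there is a three-point distribution for $\theta$, with mean $\mu$ and variance $\tau^2$, such that $\E|C_{\mu,\tau}(Y)|>2z$ when $Y\mid\theta\sim N(\theta,1)$.
\end{enumerate}
\end{theorem}

The distribution in part (i) may be the empirical distribution of fixed means $\theta_1,\ldots,\theta_p$, so the groups need not be sampled. It may even be the empirical distribution of the data. In any dataset with $p^{-1}\sum_j(y_j-\mu)^2\le1+\tau^2$, the intervals $C_{\mu,\tau}(y_j)$ have smaller total width than the standard ones.

The main tool, both here and for $t$-intervals, is the following inequality. For $\delta>0$ let
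\[
\Psi_\delta(b)=\frac{(b+2\delta)_+^2}{4\delta}-\delta .
\]
This is the parabola $b+b^2/(4\delta)$, made constant to the left of its vertex.

\begin{lemma}\label{lem:moment}
Let $x_0,T,W$ be positive numbers and let $\delta=5W/(16x_0)$. Suppose that $X$ and $B$ are random variables such that
\begin{enumerate}
\item[(a)] $Z=X+TB$ is symmetric about zero and $\E Z^2\le W(T+1)$;
\item[(b)] $X-x_0\le\Psi_\delta(B)$;
\item[(c)] $B\ge(X^2-x_0^2)/(4X)$ whenever $X\ge x_0$.
\end{enumerate}
Then $\E X<x_0$.
\end{lemma}

In our applications $Z$ is the standardized observation, $X$ is its distance from the lower endpoint of the interval, and $x_0$ is the same distance for the standard interval. Conditions (b) and (c) will involve only the null distribution of the test statistic. The prior variance enters only through $T$, which is arbitrary.

\section{FAB $t$-intervals}

We now return to the model (\ref{eq:model}) with $\sigma$ unknown. Throughout this section $\alpha<1/2$.

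\subsection{The Bayes-optimal $t$-interval}\label{sec:opt}

For a candidate value $t$ of $\theta$, let
\[
R_t=\sqrt{(Y-t)^2+S^2},\qquad U_t=(Y-t)/R_t .
\]
The usual $t$-statistic is an increasing function of $U_t$. When $\theta=t$, the statistic $R_t$ is complete and sufficient for $\sigma$, and $U_t$ is independent of $R_t$ with density
\[
f(u)\propto(1-u^2)^{q/2-1},\qquad -1<u<1 .
\]

Consider any prior on $(\theta,\sigma)$, and write the marginal density of $(Y,S)$ as a constant multiple of $s^{q-1}m(y,s)$. By the identity of \citet{ghosh} and \citet{pratt61}, the Bayes risk of a procedure $C$ is
\[
\E|C|=\int\Pr(t\in C)\,dt ,
\]
where the probability is marginal. By completeness, a possibly randomized $C$ has constant coverage if and only if, for each $t$, the test that accepts when $t\in C$ has conditional size $\alpha$ given $R_t$, almost surely \citep[Section 4.3]{lehmann_romano}. Under the marginal distribution, the conditional density of $U_t$ given $R_t=r$ is proportional to $f(u)\ell_{t,r}(u)$, where
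\begin{equation}\label{eq:lr}
\ell_{t,r}(u)=m\big(t+ru,\ r\sqrt{1-u^2}\big).
\end{equation}
By the Neyman--Pearson lemma, the Bayes risk is minimized by accepting, for each $(t,r)$, a set of $f$-probability $1-\alpha$ on which $\ell_{t,r}$ is smallest. If the level sets of $\ell_{t,r}$ are finite, this set is unique up to null sets.

For the conjugate prior this rule takes a simple form. Let $U$ have density $f$, define $c_q(b)$ by $\Pr\{|U-b|<c_q(b)\}=1-\alpha$, and for $\kappa>0$ put
\begin{equation}\label{eq:cstar}
C^*_{\mu,\kappa}(Y,S)=\{t:\ |U_t-b_t|<c_q(b_t)\},\qquad b_t=\frac{t-\mu}{\kappa R_t}.
\end{equation}

\begin{theorem}\label{thm:opt}
The procedure $C^*_{\mu,\kappa}$ has coverage exactly $1-\alpha$ for all $(\theta,\sigma)$. If $\theta\mid\sigma\sim N(\mu,\kappa\sigma^2)$ and $\sigma$ has any distribution with finite mean, then $C^*_{\mu,\kappa}$ minimizes $\E|C|$ among all procedures with constant coverage $1-\alpha$, including randomized ones.
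\end{theorem}

Thus no model for the variances is needed. The region (\ref{eq:cstar}) is an interval, and each endpoint is the root of one monotone equation involving central $t$ probabilities. To describe it, let $u_0$ and $u_1$ be the upper $\alpha/2$ and $\alpha$ quantiles of $U$, and let
\[
x_i=\frac{u_i}{\sqrt{1-u_i^2}},\qquad d=x_0-x_1,\qquad L=1+x_0^2=\frac1{1-u_0^2}.
\]
Then $\sqrt q\,x_0$ and $\sqrt q\,x_1$ are the two-sided and one-sided critical values of Student's test. For $u\in[u_1,1]$, let $u^*\in[u_1,1]$ solve $\Pr(U>u)+\Pr(U>u^*)=\alpha$. Define
\[
h(x)=\tfrac12\big(x-u^*\sqrt{1+x^2}\big),\qquad\text{where } u=x/\sqrt{1+x^2}\ \text{ and }\ x\ge x_1 .
\]

\begin{lemma}\label{lem:int}
The function $h$ is continuous, strictly increasing and unbounded, with $h(x_0)=0$. Let $k=h^{-1}$, extended by $k(\eta)=x_1$ for $\eta\le h(x_1)$. For $Z\in\mathbb R$ let $X(Z)=k(\eta)$, where $\eta$ is the unique solution of $k(\eta)+\kappa\eta=Z$. Then
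\[
C^*_{\mu,\kappa}(y,s)=\Big(y-sX\big(\tfrac{y-\mu}{s}\big),\ \ y+sX\big(\tfrac{\mu-y}{s}\big)\Big).
\]
The width is continuous in $(\mu,\kappa)$ and is at most $|y-\mu|+2x_0s$.
\end{lemma}

\subsection{Risk under a misspecified prior}

The conjugate prior is a strong assumption, as it fixes both the shape of the distribution of the means and their dependence on the variances. For the comparison with Student's interval, only one moment of it matters.

\begin{theorem}\label{thm:t}
Let $\alpha\le1/5$, $q\ge1$ and $\kappa>0$. Let $(\theta,\sigma)$ have any joint distribution such that
\begin{equation}\label{eq:mom}
\E[(\theta-\mu)^2/\sigma]\le\kappa\,\E[\sigma]<\infty .
\end{equation}
Then $\E|C^*_{\mu,\kappa}(Y,S)|<\E[2x_0S]$.
\end{theorem}

The conjugate prior satisfies (\ref{eq:mom}) with equality. When $\sigma$ is constant, (\ref{eq:mom}) is the condition of Theorem \ref{thm:z}. As before, the theorem applies to fixed parameters. If $\sum_j(\theta_j-\mu)^2/\sigma_j\le\kappa\sum_j\sigma_j$, then the $p$ intervals have smaller total expected width than Student's intervals.

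The size of the guaranteed gain can be seen when there are two observations per group. In that case the interval has a closed form: it is the smallest interval containing both a linearly shrunken Student interval and $y\pm x_1s$.

\begin{proposition}\label{prop:two}
Let $q=1$, $T=\kappa/L$ and $A=Td-x_1$. Then $X(Z)=\max\{x_1,\ (Z+Tx_0)/(1+T)\}$. Under (\ref{eq:mom}),
\begin{equation}\label{eq:two}
\frac{\E|C^*_{\mu,\kappa}|}{\E[2x_0S]}\le\frac1{x_0}\left\{x_1+\frac{A+\sqrt{A^2+\frac\pi2(1+\kappa)}}{2(1+T)}\right\}<1 .
\end{equation}
Under the conjugate prior the ratio equals the middle expression with $\pi/2$ replaced by $1$.
\end{proposition}

At $\alpha=0.05$ these formulas give the following widths relative to Student's interval.
\begin{center}
\begin{tabular}{lcccc}
$\kappa$ & 1 & 10 & 100 & 1000\\ \hline
conjugate normal population & 0.503 & 0.529 & 0.691 & 0.930\\
upper bound over all populations satisfying (\ref{eq:mom}) & 0.507 & 0.546 & 0.751 & 0.962
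\end{tabular}
\end{center}

\subsection{Comparison to intervals based on $w$-functions}

The $t$-intervals of Yu and Hoff have the form
\[
C_w=\big\{t:\ t_{q,\alpha w(t)}<\sqrt q\,(Y-t)/S<t_{q,1-\alpha(1-w(t))}\big\}.
\]
Their test of $\theta=t$ depends on $U_t$ and ignores $R_t$. For heteroscedastic groups they use the prior
\begin{equation}\label{eq:yhprior}
\theta\sim N(\mu,\tau^2)\quad\text{independently of}\quad 1/\sigma^2\sim\text{gamma}(a_0,b_0),
\end{equation}
and choose $w=w_\pi$ to minimize the marginal acceptance probability at each $t$. We allow $w(t)\in[0,1]$, so that the minimum is attained. We assume $a_0>1/2$, so that Student's interval has finite expected width.

\begin{theorem}\label{thm:neg}
Fix $q\ge1$, $\alpha<1/2$, $a_0>1/2$ and $b_0>0$.
\begin{enumerate}
\item[(i)] For every $\tau>0$, some constant-coverage procedure has strictly smaller Bayes risk than $C_{w_\pi}$ under the prior (\ref{eq:yhprior}).
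\item[(ii)] Let $\xi$ have mean $0$ and variance $1$, with $\E e^{\epsilon\xi^2}=\infty$ for all $\epsilon>0$. Suppose that $\sigma$ follows (\ref{eq:yhprior}), but that $\theta=\mu+\tau\xi$, independently of $\sigma$. Then
\[
\limsup_{\tau\to\infty}\ \frac{\E|C_{w_\pi}|}{\E[2x_0S]}=\infty .
\]
\end{enumerate}
\end{theorem}

In part (ii) all four hyperparameters are correct, and $\xi$ may be as mild as a Laplace or logistic variable. The cause of the failure is that the optimal test based on $U_t$ alone becomes entirely one-sided once $|t-\mu|$ exceeds a multiple of $\tau\sqrt{\log\tau}$. The interval for a group beyond that point then reaches all the way back to it. The same populations satisfy (\ref{eq:mom}) with $\kappa=\tau^2\E[1/\sigma]/\E[\sigma]$. For $\alpha\le1/5$, the interval $C^*_{\mu,\kappa}$ therefore improves on Student's for all of them.

\section{Empirical FAB intervals for multigroup data}

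In practice the hyperparameters for group $j$ are estimated from the other groups. As Yu and Hoff observed, independence across groups then preserves constant coverage. We measure the risk of a multigroup procedure by $p^{-1}\sum_j\E|C^j|$, where the expectation is over both the data and the group parameters.

\subsection{Homoscedastic groups}

Suppose that all groups share an unknown $\sigma$. For each $j$, the procedure in Section 3.1 of \citet{yu_hoff} divides the groups into two sets. The first contains group $j$ and supplies a pooled variance for its $t$-statistic. The second supplies estimates $(\hat\mu,\hat\tau^2,\hat\sigma^2)$, which are substituted into the $w$-function of Pratt's interval. We assume that both sets grow with $p$, that $\hat\mu$ is the average of the sample means in the second set, and that $\hat\tau^2$ and $\hat\sigma^2$ are the usual moment estimates, with $\hat\tau^2$ truncated below at $1/p$.

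\begin{proposition}\label{prop:hom}
Let $\theta_1,\theta_2,\ldots$ be i.i.d.\ from a distribution with finite positive variance. As $p\to\infty$, the risk of this procedure converges to that of Pratt's interval with the true mean and variance. If $\alpha\le\alpha^*$, the limit is less than $2\sigma z$ for every such distribution, so the procedure improves on the standard $z$- and $t$-intervals for all large $p$. If $\alpha>\alpha^*$, the limit exceeds $2\sigma z$ for some such distribution.
\end{proposition}

\subsection{Heteroscedastic groups}

Now let each group have its own $(\theta_j,\sigma_j)$. We take $q$ to be the same for all groups. If there are finitely many different sample sizes, the construction can be applied to each size separately. Let $V_i=(q-1)/S_i$ if $q\ge2$, and $V_i=\sqrt p\,1(S_i\le1/\sqrt p)$ if $q=1$. Define
\[
\hat\mu_j=\frac1{p-1}\sum_{i\ne j}Y_i,\qquad
\hat\kappa_j=\max\left\{\frac{\sum_{i\ne j}V_i(Y_i-\hat\mu_j)^2}{\sum_{i\ne j}S_i}-1,\ \frac1p\right\},\qquad
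C^j=C^*_{\hat\mu_j,\hat\kappa_j}(Y_j,S_j).
\]

\begin{theorem}\label{thm:het}
Let $\alpha<1/2$. For every $p\ge2$ and all values of the $2p$ parameters, $C^j$ covers $\theta_j$ with probability exactly $1-\alpha$. Suppose further that the pairs $(\theta_j,\sigma_j)$ are i.i.d., that $\theta$ is nondegenerate, and that $\E[\sigma+(1+\theta^2)/\sigma]<\infty$. Let $\mu=\E\theta$ and $\kappa=\E[(\theta-\mu)^2/\sigma]/\E\sigma$. Then the risk converges to $\E|C^*_{\mu,\kappa}|$ as $p\to\infty$. Consequently:
\begin{enumerate}
\item[(i)] if $\alpha\le1/5$, the risk is smaller than that of Student's intervals for all large $p$;
\item[(ii)] if $\theta\mid\sigma\sim N(\mu,\kappa\sigma^2)$, the procedure is asymptotically optimal among all multigroup procedures with constant coverage.
\end{enumerate}
\end{theorem}

\section{Discussion}

Linear shrinkage estimators are optimal for normal populations and improve on the sample mean for all populations with the same two moments. The results above give constant-coverage intervals the same pair of properties. With a common variance, the existing FAB procedure already has them at any confidence level in practical use. With group-specific variances it does not, and the remedy is to let the acceptance region for $\theta=t$ depend on the sum of squares about $t$. Since the moment conditions are inequalities, overstating the heterogeneity of the groups never destroys the advantage over the standard interval.

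These results have three limitations. First, the threshold $\alpha^*$ is sharp, but we do not claim that the bound $\alpha\le1/5$ is. Second, optimality is among procedures whose coverage equals $1-\alpha$. When $\sigma$ is unknown, conservative procedures such as those of \citet{gerard} are outside this class. Third, the number of groups required in Section 4 depends on the population, and for these procedures it must. For fixed $p$, a population with atoms at $0$ and $M$ produces a single outlying group with a probability that does not depend on $M$, and the width of that group's interval diverges with $M$. Theorems \ref{thm:z} and \ref{thm:t} themselves involve no asymptotics.

\appendix
\section*{Appendix: Proofs}

By translation we take $\mu=0$, except in the proofs for Section 4.

\begin{proof}[Proof of Lemma \ref{lem:crit}]
Fix $a\ne0$ and $\lambda>1$, and regard $z$ as the free parameter in place of $\alpha$. The inequality $c(a)\le\lambda z$ says that
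\[
D(z)=\Pr(|N-a|\le\lambda z)-\Pr(|N|\le z)\ge0 .
\]
We have $D(0)=D(\infty)=0$, and $D'(z)$ has the sign of
\[
\log\lambda-a^2/2-(\lambda^2-1)z^2/2+\log\cosh(a\lambda z).
\]
This is a strictly concave function of $z^2$ that tends to $-\infty$. The sign pattern of $D'$ is therefore $(-,+,-)$ or $(+,-)$. In either case, if $D\ge0$ at some $z>0$ then $D\ge0$ at all larger $z$. Hence for each $\beta>0$ the set
\[
I_\beta=\{z>0:\ c(a)\le z(1+\beta a^2)\text{ for all }a\}
\]
is closed in $(0,\infty)$ and contains every number larger than one of its members.

By (\ref{eq:cprime}), $c(a)\le ze^{a^2/2}$ and $|c'|<1$. It follows that $z\in I_\beta$ if, for some $\bar a>0$,
\[
e^{\bar a^2/2}\le1+\beta\bar a^2\qquad\text{and}\qquad c(\bar a)\le\bar a+z-1/(4\beta z).
\]
Indeed, the first inequality handles $0\le a\le\bar a$ by convexity in $a^2$. The second gives $c(a)\le a+z-1/(4\beta z)\le z(1+\beta a^2)$ for $a\ge\bar a$.

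Take $(z,\beta,\bar a)=(0.4,\,0.8,\,1.3)$. Then $e^{0.845}<2.33<2.352$. Also $c(1.3)<0.9<0.918$, because $\Phi(2.2)-\Phi(0.4)>0.33$ and $2\Phi(0.4)-1<0.32$. Thus $2/5\in I_{4/5}$.

Take $(z,\beta,\bar a)=(0.25,\,1,\,1.5)$. Then $e^{1.125}<3.1<3.25$. Also $c(1.5)<0.75$, because $\Phi(2.25)-\Phi(0.75)>0.21$ and $2\Phi(0.25)-1<0.2$. Thus $0.25\in I_1$.

Finally, for $z=0.21$ and $a=2.4$ we have $\Pr\{|N-a|\le z(1+a^2)\}<\Phi(-0.98)<0.164$, while $2\Phi(0.21)-1>0.166$. Thus $0.21\notin I_1$. It follows that $I_1=[z^*,\infty)$ with $0.21<z^*\le0.25$, and $\alpha^*=2\Phi(-z^*)$ lies in $(0.80,0.84)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
The variable $\bar B=(Z-x_0)/(T+1)$ is a convex combination of $X-x_0$ and $B$, so it is at least as large as one of them. The function $\Psi_\delta$ is nondecreasing and $\Psi_\delta(b)\ge b$. For any value of $\delta$, condition (b) therefore implies
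\begin{equation}\label{eq:step1}
X-x_0\le\Psi_\delta(\bar B).
\end{equation}
Put
\[
\xi=1+\frac{X-x_0}{\delta},\qquad \zeta=\frac{x_0Z}{W(T+1)},\qquad \nu=\frac{x_0^2}{W(T+1)},\qquad m=\frac58-\nu .
\]
Then $\zeta$ is symmetric, $\E\zeta^2\le\nu$, and (\ref{eq:step1}) reads
\begin{equation}\label{eq:xi}
\xi\le\tfrac{64}{25}(m+\zeta)_+^2 .
\end{equation}
We must show that $\E\xi<1$.

Suppose first that $m\ge0$. By symmetry $\E(m+\zeta)_+^2=\E g(\zeta^2)$, where $g(r)=m^2+r$ for $r\le m^2$ and $g(r)=(m+\sqrt r)^2/2$ for $r\ge m^2$. The function $g$ is increasing and concave, so $\E g(\zeta^2)\le g(\nu)$. If $\sqrt\nu\ge m$, then $\sqrt\nu-\nu\le1/4$ gives $g(\nu)\le(7/8)^2/2<25/64$. If $\sqrt\nu<m$, then $\nu<1/4$ and $g(\nu)=25/64-\nu(1/4-\nu)<25/64$. In both cases $\E\xi<1$.

Now suppose that $m<0$. We claim that
\begin{equation}\label{eq:claim}
\xi<2\zeta_+^2/\nu\quad\text{whenever }\xi>0 .
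\end{equation}
Since $\E\zeta_+^2\le\nu/2$, this implies $\E\xi<1$. If $0<\xi\le5$, then (\ref{eq:xi}) gives
\[
\zeta\ge\Big(\nu-\frac58\Big)+\frac58\sqrt\xi\ \ge\ \sqrt\xi\,\Big\{\frac{\nu}{\sqrt5}+\frac58\Big(1-\frac1{\sqrt5}\Big)\Big\}.
\]
By the arithmetic-geometric mean inequality, $\zeta_+^2\ge\xi\nu(\sqrt5-1)/2>\xi\nu/2$.

If $\xi>5$, let $B_0=(X^2-x_0^2)/(4X)$, so that $0<B_0<X$. By (c), $Z\ge(X-B_0)+(T+1)B_0>0$. Therefore
\[
Z^2\ge4(T+1)B_0(X-B_0)=(T+1)\frac{(X^2-x_0^2)(3X^2+x_0^2)}{4X^2}\ge2(T+1)x_0(X-x_0).
\]
The last step uses $(X+x_0)(3X^2+x_0^2)-8x_0X^2=(X-x_0)^2(3X+x_0)$. In the scaled variables this says $\zeta_+^2\ge\frac58\nu(\xi-1)$, which exceeds $\nu\xi/2$. This proves (\ref{eq:claim}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:z}]
\emph{Part (i) for $z\ge2/5$.} The width is an even function of $y$, so we may assume that $Y$ is symmetric. Let $B=-a_1$ and $X=B+c(B)$, with $a_1$ as in (\ref{eq:zends}). Then $Y=X+\tau^2B$ and the lower endpoint is $Y-X$. By symmetry the expected width is $2\E X$.

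We apply Lemma \ref{lem:moment} with $x_0=z$, $T=\tau^2$ and $W=1$. Condition (a) holds by assumption. By Lemma \ref{lem:crit}, $b+c(b)-z\le b+b^2/(4\delta)$ for all $b$. The left side is increasing in $b$, so it is also at most $\Psi_\delta(b)$, and (b) holds. If $X\ge z$, then $B\ge0$ and $X\le z+2B$. Hence $B\ge(X-z)/2\ge(X^2-z^2)/(4X)$, which is (c). We conclude that $\E X<z$.

\smallskip\noindent
\emph{Part (i) for $z<2/5$.} By (\ref{eq:crit}) and $|c'|<1$, for each $a$ there is a $\lambda\in[-1,1]$ with
\[
c(a)\le z+\lambda a-\lambda^2/(4z),
\]
namely the point of $[-1,1]$ nearest to $2za$. Fix $y\ge0$, and let $\lambda_1,\lambda_2$ correspond to $a_1,a_2$. Put $r_i=\tau^2/(v-\lambda_i)\in(0,1]$ and $g_i=r_i\lambda_i$, so that $r_i=(\tau^2+g_i)/v$. From (\ref{eq:zends}),
\[
\tau^2a_i\le r_i\{z+(-1)^iy\}-\frac{g_i^2}{4zr_i}.
\]
Let $H=\tau^2(a_1+a_2)/2$ be the half-width, and let $D=(g_2-g_1)/2$ and $M=(g_1+g_2)/2$. Averaging the last display over $i$ gives
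\[
z-H\ge\frac{z(1-M)}{v}-\frac{yD_+}{v}+\frac1{8z}\Big(\frac{g_1^2}{r_1}+\frac{g_2^2}{r_2}\Big).
\]
We have $1/r_i\ge1$, and $1/r_1\ge1+1/\tau^2$ when $g_1=M-D\le0$. By the Cauchy--Schwarz inequality, $D_+^2\le v\{(D-M)_+^2/\tau^2+M^2\}$. Therefore
\[
\frac{g_1^2}{r_1}+\frac{g_2^2}{r_2}\ge2D^2+2M^2+\frac{(D-M)_+^2}{\tau^2}\ge\Big(2+\frac1v\Big)D_+^2+M^2 .
\]
Minimizing separately over $M$ and $D_+$ yields
\[
z-H\ge\frac zv-\frac{2z^3}{v^2}-\frac{2zy^2}{v(2v+1)} .
\]
Both sides are even in $y$, so this holds for all $y$. Since $\E Y^2\le v$,
\[
z-\E H\ge\frac z{v^2}\Big(\frac v{2v+1}-2z^2\Big)\ge\frac z{v^2}\Big(\frac13-\frac8{25}\Big)>0 .
\]

\smallskip\noindent
\emph{Part (ii).} Choose $a>0$ with $c(a)>z(1+a^2)$. Let $\theta$ equal $\pm a\tau^2$ with probability $1/(2a^2\tau^2)$ each, and $0$ otherwise. This distribution has mean $0$ and variance $\tau^2$. Let $y=a\tau^2+N$ and $\tau\to\infty$. By (\ref{eq:zends}), $|a_i|\le(|y|+z)/\tau^2$ stays bounded, and hence $a_2\to a$ and $a_1\to-a$. Since $c\ge z$ everywhere, (\ref{eq:zwidth}) and Fatou's lemma give
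\[
\liminf_{\tau\to\infty}\ v\Big\{\tfrac12\E|C_{0,\tau}(Y)|-z\Big\}\ge\frac{c(a)-z}{a^2}-z>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
When $\theta=t$, the variable $U_t$ is independent of $R_t$, and $b_t$ is a function of $R_t$. The conditional coverage given $R_t$ is therefore $1-\alpha$.

Under the stated prior,
\[
m(y,s)\propto\E\big[\sigma^{-q-1}e^{-Q/(2\sigma^2)}\big],\qquad Q=s^2+y^2/(1+\kappa).
\]
This is a finite and strictly decreasing function of $Q>0$. At $y=t+ru$ and $s^2=r^2(1-u^2)$,
\[
Q=r^2+\frac{t^2}{\kappa}-\frac{\kappa r^2}{1+\kappa}\Big(u-\frac{t}{\kappa r}\Big)^2 .
\]
Thus $\ell_{t,r}(u)$ is a strictly increasing function of $|u-t/(\kappa r)|$. The optimal rule of Section \ref{sec:opt} is then (\ref{eq:cstar}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:int}]
The function $x-\rho\sqrt{1+x^2}$ is strictly increasing in $x$ for fixed $\rho\in[0,1]$, and $u^*$ decreases continuously from $1$ to $u_1$ as $x$ increases. Since $u^*=u_0$ at $u=u_0$, the claims about $h$ follow.

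The open subintervals of $(-1,1)$ with probability $1-\alpha$ are the intervals $(-u^*,u)$ with $u\in[u_1,1]$. Their midpoint $g(u)=(u-u^*)/2$ increases continuously from $-b_1$ to $b_1$, where $b_1=(1-u_1)/2$. Hence $b+c_q(b)$ equals $g^{-1}(b)$ for $|b|\le b_1$, equals $u_1$ for $b\le-b_1$, and exceeds $1$ for $b>b_1$. It follows that $u<b+c_q(b)$ if and only if either $u<u_1$, or $u\ge u_1$ and $g(u)<b$.

Put $x=(y-t)/s$ and $\eta=t/(\kappa s)$, so that $U_t=x/\sqrt{1+x^2}$ and $b_t=\eta/\sqrt{1+x^2}$. By the previous paragraph, $U_t<b_t+c_q(b_t)$ if and only if $x<k(\eta)$. This is the inequality $y/s<k(\eta)+\kappa\eta$, which is equivalent to $t>y-sX(y/s)$. The upper endpoint follows by symmetry.

Continuity holds because $\eta$ is the root of an equation that is strictly increasing in $\eta$ and continuous in all its arguments. If the root satisfies $\eta\le0$ then $X(Z)\le x_0$, and otherwise $X(Z)<Z$. Hence $X(Z)+X(-Z)\le|Z|+2x_0$.
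\end{proof}

\noindent\textbf{A reduction.} Both $|C^*_{0,\kappa}(y,s)|$ and $2x_0s$ are homogeneous of degree one in $(y,s)$ and even in $y$. Reweight the distribution of $(\theta,\sigma)$ by $\sigma/\E\sigma$, divide $Y$ and $S$ by $\sigma$, and give $Y$ an independent random sign. Under (\ref{eq:mom}) this yields
\begin{equation}\label{eq:reduce}
\frac{\E|C^*_{0,\kappa}|}{\E[2x_0S]}=\frac{\E[\tilde S\,X(\tilde Y/\tilde S)]}{x_0\,\E\tilde S},
\end{equation}
where $\tilde S\sim\chi_q$ is independent of $\tilde Y$, and $\tilde Y$ is symmetric with $\E\tilde Y^2\le1+\kappa$.

\begin{proof}[Proof of Proposition \ref{prop:two}]
For $q=1$ the angle $\arcsin U$ is uniform. Write $u=\sin\varphi$, $u^*=\sin\varphi^*$ and $u_0=\sin\varphi_0$. Then $\varphi+\varphi^*=2\varphi_0$, so
\[
h(x)=\frac{\cos\varphi_0\,\sin(\varphi-\varphi_0)}{\cos\varphi}=\frac{x-x_0}{L}.
\]
This gives the formula for $X$. Also $x_0=\cot(\pi\alpha/2)$ and $x_1=\cot(\pi\alpha)$, so that $d=L/(2x_0)$.

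We have $X(Z)=x_1+(Z+A)_+/(1+T)$. Since $\tilde Y$ is symmetric and $\tilde S$ is distributed as $|N|$,
\[
\E[\tilde SX(\tilde Y/\tilde S)]=x_1\E\tilde S+\frac{A\,\E\tilde S+\E|\tilde Y+AN|}{2(1+T)},\qquad \E\tilde S=\sqrt{2/\pi}.
\]
Under the conjugate prior $\tilde Y\sim N(0,1+\kappa)$, and the last assertion of the proposition follows.

For the general bound, let $\psi(m)=\E|m+N|=m+\E(|N|-m)_+$ for $m\ge0$. Its derivative is $P=\Pr(|N|\le m)\le m\sqrt{2/\pi}$. Log-concavity of the normal tail gives $\E(|N|-m)_+\le\sqrt{2/\pi}\,(1-P)$. Hence
\[
\psi\psi'-m=P\,\E(|N|-m)_+-m(1-P)\le0,
\]
and so $\psi(m)^2\le m^2+2/\pi$. By scaling and Jensen's inequality, $\E|\tilde Y+AN|\le(1+\kappa+2A^2/\pi)^{1/2}$. This proves the first inequality in (\ref{eq:two}). For the second, $2d(1+T)-A$ is positive and
\[
\{2d(1+T)-A\}^2-A^2=4dx_0(1+T)=2(L+\kappa)>\tfrac\pi2(1+\kappa).\qedhere
\]
\end{proof}

The proof of Theorem \ref{thm:t} for $q\ge2$ needs a bound on $k$ that is uniform in $q$ and $\alpha$.

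\begin{lemmaA}
Let $\alpha\le1/5$. If $q\ge3$, then $k(\eta)-x_0\le\Psi_\delta(L\eta)$ for all $\eta$, with $\delta=5L/\{16(q-1)x_0\}$. If $q=2$, the same inequality holds for some $\delta>L/(4x_0)$.
\end{lemmaA}

\begin{proof}
Write $t_0=\sqrt q\,x_0\ge t_{q,0.9}$. We use the values
\[
t_{2,0.9}^2=32/9,\quad t_{3,0.9}>1.63,\quad t_{4,0.9}>1.5,\quad t_{5,0.9}>1.47,\quad t_{q,0.9}>1.28\ \text{ for all }q .
\]
Abbreviate $c_q$ to $c$, and let $b_1=(1-u_1)/2$. For $0\le b\le b_1$, the points $u=c(b)+b$ and $u^*=c(b)-b$ satisfy $u_1\le u^*\le u_0\le u\le1$ and
\begin{equation}\label{eq:balance}
\int_{u^*}^{u_0}f=\int_{u_0}^uf .
\end{equation}
For $q\ge3$ let $K=(8q-13)/5$. The first two steps show that
\begin{equation}\label{eq:cq}
c(b)\le P(b):=u_0(1+KLb^2/2),\qquad |b|\le b_1 .
\end{equation}
Both sides are even, so we take $b\ge0$.

\smallskip\noindent
\emph{Step 1: proof of (\ref{eq:cq}) for $q\ge5$.} Differentiating (\ref{eq:balance}) gives, for $b<b_1$,
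\[
c'=\frac{f(c-b)-f(c+b)}{f(c-b)+f(c+b)}=\tanh\Big\{\frac{q-2}2\operatorname{artanh}\frac{2bc}{1-b^2-c^2}\Big\}\le\min\Big\{1,\ \frac{(q-2)bc}{1-b^2-c^2}\Big\},
\]
because $\tanh(ms)\le m\tanh s$ for $m\ge1$ and $s\ge0$. For $b\ge b_2:=1/(Ku_0L)$ we have $P'\ge1\ge c'$. Also $c(0)=P(0)$. By the comparison theorem for differential inequalities, it suffices to show that on $[0,b_2]$ we have $b^2+P^2<1$ and $P'\ge(q-2)bP/(1-b^2-P^2)$. With $e=KLb^2/2$, both follow from
\begin{equation}\label{eq:ode}
KL(1-b^2-P^2)\ge(q-2)(1+e).
\end{equation}
On $[0,b_2]$ we have $Kx_0^2e\le1/2$. The left side of (\ref{eq:ode}) is therefore
\[
K-2e-Kx_0^2e(2+e)\ge K-1-5e/2 .
\]
So (\ref{eq:ode}) holds if $(q+1/2)e\le K-q+1=(3q-8)/5$. Since $e\le q/(2Kt_0^2)$, it is enough that
\[
t_0^2\ge\frac{25q(2q+1)}{4(8q-13)(3q-8)} .
\]
The right side decreases in $q$. It is below $1.82<1.47^2$ at $q=5$, and below $1.4<1.28^2$ at $q=6$.

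\smallskip\noindent
\emph{Step 2: proof of (\ref{eq:cq}) for $q=3,4$.} The density $f(u)$ is $(1-u)^{q/2-1}$ times an increasing function. Hence (\ref{eq:balance}) implies
\[
2(1-u_0)^{q/2}\le(1-u^*)^{q/2}+(1-u)^{q/2}.
\]
Let $r=b/(1-c)\in[0,1]$ and $\gamma=2^{q/2-1}-1$. For $q=3,4$ the function $\{(1+r)^{q/2}+(1-r)^{q/2}\}/2$ is a power series in $r^2$ with nonnegative coefficients. It is therefore at most $1+\gamma r^2$, and
\[
\frac{1-u_0}{1-c}\le(1+\gamma r^2)^{2/q}\le\min\Big\{1+\frac{2\gamma}{q}r^2,\ 2^{1-2/q}\Big\}.
\]
Using these two bounds in turn,
\[
c-u_0\le\frac{2\gamma}{q}\,\frac{b^2}{1-c}\le\gamma_q\frac{b^2}{1-u_0}=\gamma_q(1+u_0)Lb^2,\qquad \gamma_q=\frac{2\gamma}q\,2^{1-2/q}.
\]
Here $\gamma_3<0.35$ and $\gamma_4<0.71$. In both cases $u_0=t_0/\sqrt{q+t_0^2}\ge0.6$, so $1+u_0\le8u_0/3$. Since $K/2$ equals $1.1$ for $q=3$ and $1.9$ for $q=4$, we have $8\gamma_q/3\le K/2$, and (\ref{eq:cq}) follows.

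\smallskip\noindent
\emph{Step 3: the range $\eta\ge h(x_1)$.} Let $x=k(\eta)$, $\rho=\sqrt{1+x^2}$ and $b=\eta/\rho$. Then $|b|\le b_1$ and $x-\eta=\rho\,c(b)$. Squaring, multiplying by $L$, and using $Lu_0^2=L-1=x_0^2$ gives
\begin{equation}\label{eq:ident}
(x-L\eta)^2=x_0^2(1+L\eta^2)+L\rho^2\{c(b)^2-u_0^2\}.
\end{equation}
For $q\ge3$, (\ref{eq:cq}) and $|b|\le|\eta|$ bound the right side by
\[
x_0^2\{1+(1+K)L\eta^2+K^2L^2\eta^4/4\}\le x_0^2\{1+(1+K)L\eta^2/2\}^2 .
\]
Since $(1+K)/2=4(q-1)/5$, we obtain
\begin{equation}\label{eq:parab}
k(\eta)-x_0\le L\eta+(L\eta)^2/(4\delta).
\end{equation}
For $q=2$ the density $f$ is constant, so $c(b)=u_0$ for $|b|\le b_1$. Then (\ref{eq:ident}) gives (\ref{eq:parab}) for every $\delta\le L/(2x_0)$.

\smallskip\noindent
\emph{Step 4: the range $\eta<h(x_1)$.} Here $k(\eta)-x_0=-d$, so (\ref{eq:parab}) holds as long as $d\ge\delta$. Let $\pi_q(x)=(1+x^2)^{-(q+1)/2}$, so that $\int_{x_1}^{x_0}\pi_q=\int_{x_0}^\infty\pi_q$. The function $G(x)=x(1+x^2)\pi_q(x)/(1+qx^2)$ vanishes at infinity and satisfies
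\[
G'+\pi_q=\frac{2(1+x^2)\pi_q}{(1+qx^2)^2}\ge0 .
\]
Hence $\int_{x_0}^\infty\pi_q\ge G(x_0)$. Convexity of $\sqrt{1+x^2}$ gives $\pi_q(x_0-s)\le\pi_q(x_0)(1-x_0s/L)^{-q-1}$ for $0\le s\le d$. Integrating this bound and comparing with $G(x_0)$,
\begin{equation}\label{eq:d}
\Big(1-\frac{x_0d}{L}\Big)^{-q}\ge1+\frac{t_0^2}{1+t_0^2}.
\end{equation}
For $q=3$ the right side exceeds $1.72$, while $(1-x_0\delta/L)^{-3}=(32/27)^3<1.67$. For $q\ge4$ it exceeds $1.62$, while
\[
(1-x_0\delta/L)^{-q}\le e^{5q/(16q-21)}\le e^{20/43}<1.6 .
\]
Thus $d>\delta$ for $q\ge3$. For $q=2$ the right side of (\ref{eq:d}) is at least $73/41>16/9$. Hence $d>L/(4x_0)$, and we take $\delta=\min\{d,\ L/(2x_0)\}$.

We have now shown (\ref{eq:parab}) for all $\eta$. Since $k$ is nondecreasing, $k(\eta)\le k(-2\delta/L)\le x_0-\delta$ when $L\eta\le-2\delta$. The parabola may therefore be replaced by $\Psi_\delta(L\eta)$.
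\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:t}]
The case $q=1$ is Proposition \ref{prop:two}, so let $q\ge2$. In (\ref{eq:reduce}), reweight once more by $\tilde S/\E\tilde S$, and put $Z=\tilde Y/\tilde S$. We must show that $\E X(Z)<x_0$ under this new distribution. The variable $Z$ is symmetric. Since $\E\chi_q=(q-1)\E[1/\chi_q]$, it satisfies
\[
\E Z^2\le\frac{1+\kappa}{q-1}.
\]
Let $\eta$ solve $k(\eta)+\kappa\eta=Z$, and set
\[
X=k(\eta),\qquad B=L\eta,\qquad T=\kappa/L,\qquad W=L/(q-1).
\]
Then $Z=X+TB$, and $\E Z^2\le(L+\kappa)/(q-1)=W(T+1)$.

Let $q\ge3$. We have just checked condition (a) of Lemma \ref{lem:moment}, and Lemma A is condition (b). If $X\ge x_0$, then $u^*\le u_0$ and $u_0\sqrt{1+X^2}\le X$. Therefore
\[
B=Lh(X)\ge\frac L2\big(X-u_0\sqrt{1+X^2}\big)=\frac{X^2-x_0^2}{2(X+u_0\sqrt{1+X^2})}\ge\frac{X^2-x_0^2}{4X},
\]
which is condition (c). Hence $\E X<x_0$.

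Let $q=2$, and take $\delta>L/(4x_0)$ from Lemma A. By (\ref{eq:step1}), $X-x_0\le\bar B+\bar B^2/(4\delta)$, where $\bar B=(Z-x_0)/(T+1)$. Now $\E\bar B=-x_0/(T+1)$ and $\E\bar B^2\le(1+\kappa+x_0^2)/(T+1)^2=L/(T+1)$. Hence
\[
\E X-x_0\le\frac{L/(4\delta)-x_0}{T+1}<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $\omega^2=\sigma^2+\tau^2$. Under (\ref{eq:yhprior}) we may take $m(y,s)=M(y,s^2)$, where
\[
M(y,x)=\E\Big[\sigma^{-q}\omega^{-1}\exp\Big(-\frac{x}{2\sigma^2}-\frac{y^2}{2\omega^2}\Big)\Big].
\]
All negative moments of $\sigma$ are finite, so $M$ is continuously differentiable on $\mathbb R\times[0,\infty)$. At $y=t+ru$ and $x=r^2(1-u^2)$ the exponent is a strictly convex quadratic in $u$, because $\omega>\sigma$. Hence the function $\ell_{t,r}$ in (\ref{eq:lr}) is strictly convex.

\smallskip\noindent
\emph{Part (i).} By strict convexity, the optimal conditional acceptance set of Section \ref{sec:opt} is unique. Fix $t>0$. As $r\to0$,
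\[
r^{-1}\ell_{t,r}'(u)=\partial_yM-2ru\,\partial_xM\ \longrightarrow\ \partial_yM(t,0)<0
\]
uniformly in $u$. For small $r$ the optimal set is therefore $(-u_1,1)$.

On the other hand, $\ell_{0,1}$ is even and strictly convex, so $\ell_{0,1}(1)>\ell_{0,1}(-u_1)$. This inequality persists for $(t,r)$ near $(0,1)$, and for such $(t,r)$ the optimal set is not $(-u_1,1)$. Thus for all small $t>0$, no test that depends only on $U_t$ agrees almost everywhere with the optimal test. For these $t$, the probability $\Pr(t\in C_{w_\pi})$ is strictly larger than its minimum over constant-coverage procedures. The minimum Bayes risk is finite, being at most that of Student's interval. Integrating over $t$ proves (i).

\smallskip\noindent
\emph{Part (ii).} We first show that there is a constant $K$ such that
\begin{equation}\label{eq:onesided}
w_\pi(t)=1\quad\text{whenever }\tau\ge2\text{ and }t\ge t_\tau:=K\tau\sqrt{\log\tau}.
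\end{equation}
Below, $K_i$ and $k_i$ are positive constants depending only on $q$, $a_0$ and $b_0$.

The marginal density of $U_t$ under (\ref{eq:yhprior}) is proportional to $f(u)\ell(u)$, where $\ell(u)=\int_0^\infty r^q\ell_{t,r}(u)\,dr$ is finite and convex on $[-1,1]$. The acceptance set for $w\in(0,1)$ is an interval $(u_-,u_+)$ with $u_-<0<u_+$. The derivative in $w$ of its marginal probability is a positive multiple of $\ell(u_+)-\ell(u_-)$. If $\ell(1)<\ell(0)$, then convexity gives $\ell(u_+)<\ell(0)<\ell(u_-)$, and $w=1$ is the unique minimizer.

Let $J(s)=\E e^{-s\chi_{q+1}}$. Integrating over $r$ first shows that $\ell(0)-\ell(1)$ is a positive multiple of
\begin{equation}\label{eq:diff}
\E\Big[e^{-t^2/(2\omega^2)}\,\frac\sigma\omega\,\Big\{1-\Big(\frac\omega\sigma\Big)^{q+1}J\Big(\frac t\omega\Big)\Big\}\Big].
\end{equation}
By Jensen's inequality applied to $1/\chi_{q+1}$,
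\[
J(s)\le\E(1+s\chi_{q+1})^{-1}\le(1+k_1s)^{-1},\qquad k_1=1/\E[1/\chi_{q+1}] .
\]
When $\sigma\ge\tau$ we have $(\omega/\sigma)^{q+1}=(1-\tau^2/\omega^2)^{-(q+1)/2}\le1+K_1\tau/\omega$. Assume that $\tau\ge2$ and $t\ge\tau\max(1,2K_1/k_1)$. On the event $\sigma\ge\tau$, the term in braces in (\ref{eq:diff}) is then at least $\frac12(k_1t/\omega)/(1+k_1t/\omega)>0$.

On the smaller event $t\le\sigma\le2t$, we have $5^{-1/2}\le t/\omega\le1$ and $\sigma/\omega\ge2^{-1/2}$. The integrand of (\ref{eq:diff}) is therefore bounded below by a positive constant on this event, whose probability is at least a constant multiple of $t^{-2a_0}$. On the event $\sigma<\tau$, the integrand is at least $-(\sqrt2\,\tau/\sigma)^qe^{-t^2/(4\tau^2)}$. Altogether, (\ref{eq:diff}) is at least
\[
k_2t^{-2a_0}-K_2\tau^qe^{-t^2/(4\tau^2)} .
\]
This is positive for all $t\ge K\tau\sqrt{\log\tau}$ if $K$ is large enough, which proves (\ref{eq:onesided}).

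If $Y>t_\tau$, then every $t\in[t_\tau,Y]$ has $w_\pi(t)=1$ and $U_t\ge0$, and so lies in $C_{w_\pi}$. By symmetry, $|C_{w_\pi}|\ge(|Y|-t_\tau)_+$. Under the true distribution, Jensen's inequality gives
\[
\E|C_{w_\pi}|\ge\E(|\theta|-t_\tau)_+\ge\tau\Pr\big(|\xi|\ge1+K\sqrt{\log\tau}\big).
\]
If the right side were bounded as $\tau\to\infty$, then $\Pr(|\xi|\ge1+x)=O(e^{-x^2/K^2})$, contrary to the assumption on $\xi$. The expected width of Student's interval is finite and does not depend on $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hom}]
All groups have the same expected width, so we consider one of them. Let $\hat w$ be its estimated $w$-function, and let $\tilde\sigma$ be the pooled estimate of $\sigma$, on $q'\to\infty$ degrees of freedom. The endpoints are the roots in $t$ of
\[
t+\tilde\sigma\,t_{q',1-\alpha(1-\hat w(t))}=Y,\qquad t+\tilde\sigma\,t_{q',\alpha\hat w(t)}=Y .
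\]
The left sides are continuous and strictly increasing in $t$. The moment estimates are consistent for any population with finite variance. For each $t$ the left sides therefore converge in probability to the corresponding strictly increasing functions for Pratt's interval. Hence the endpoints converge in probability.

Since $\hat w(t)\le1/2$ for $t\le\hat\mu$ and $\hat w(t)\ge1/2$ for $t\ge\hat\mu$, the interval lies in the convex hull of $\hat\mu$ and $Y\pm\tilde\sigma t_{q',1-\alpha/2}$. Its width is at most $|Y-\hat\mu|+2\tilde\sigma t_{q',1-\alpha/2}$, as noted in the appendix of \citet{yu_hoff}. This bound has a bounded second moment, so the expected widths converge.

Theorem \ref{thm:z}, applied to $Y/\sigma$, now gives the comparisons with $2\sigma z$. A standard $t$-interval has expected width at least $2\sigma z$, by Jensen's inequality and the concavity of $\Phi$ on $[0,\infty)$.
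\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:het}]
Given the parameters, $(\hat\mu_j,\hat\kappa_j)$ is independent of $(Y_j,S_j)$. Exact coverage follows from Theorem \ref{thm:opt} by conditioning.

The moment assumption gives $\E[(1+Y^2)/\sigma]<\infty$ and, by the Cauchy--Schwarz inequality, $\E|Y|<\infty$. Thus $\hat\mu_1\to\mu$ in $L^1$. We claim that for $r=0,1,2$,
\begin{equation}\label{eq:lln}
\frac1{p-1}\sum_{i\ne1}V_iY_i^r\ \longrightarrow\ \E[\chi_q]\,\E[Y^r/\sigma]\quad\text{in probability.}
\end{equation}
For $q\ge2$ this is the law of large numbers, since $\E[V\mid Y,\sigma]=\E[\chi_q]/\sigma$. For $q=1$, the conditional mean $\E[V\mid Y,\sigma]$ is at most $\E[\chi_1]/\sigma$ and converges to it. Split each summand according to whether $|Y_i|\le M$ and $\sigma_i\ge1/M$. The average of the parts on this event has variance $O(p^{-1/2})$, and its mean converges to the right side of (\ref{eq:lln}) restricted to the same event. The average of the remaining parts has an absolute mean that tends to zero as $M\to\infty$, uniformly in $p$. This proves (\ref{eq:lln}).

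The average of the $S_i$ converges to $\E[\chi_q]\,\E\sigma$, and $\E[(Y-\mu)^2/\sigma]=(1+\kappa)\E\sigma$. Hence $\hat\kappa_1\to\kappa>0$ in probability. By Lemma \ref{lem:int}, $|C^1|$ converges in probability to $|C^*_{\mu,\kappa}(Y_1,S_1)|$. It is bounded by the uniformly integrable sequence $|Y_1|+|\hat\mu_1|+2x_0S_1$. The risk therefore converges, and (i) follows from Theorem \ref{thm:t}.

For (ii), take any multigroup procedure with constant coverage, and integrate the parameters of the groups other than $j$ over their distribution. The data from those groups then act as an independent randomization, and we obtain a randomized constant-coverage procedure based on $(Y_j,S_j)$. By Theorem \ref{thm:opt}, its expected width is at least $\E|C^*_{\mu,\kappa}|$, for every $j$ and every $p$.
\end{proof}

\end{document}
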